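# Look-Ahead Conversions for Parallel Submodular Maximization: Matroids Admit Acceleration, General Polytopes Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds of parallel value queries are needed to maximize a monotone submodular function within a factor $1-1/e-\varepsilon$. Under a matroid constraint, the known algorithms use $\tilde O(\varepsilon^{-3})$ rounds, while the known lower bound is of order $\varepsilon^{-1/3}$. We carry the optimistic online-to-batch conversion of Yan, Zhao, and Zhou over to this non-convex problem, without assuming smoothness, and obtain the following results: *(i)* $\tilde O(\varepsilon^{-1/2})$ rounds suffice for every matroid, and this exponent cannot be lowered; *(ii)* acceleration fails for general solvable polytopes, where the complexity of the multilinear relaxation is $\tilde\Theta(\varepsilon^{-1})$. The conversion withdraws any part of a step whose marginal value collapses and replaces it, through matroid exchange, with more of the current solution. The learner's feedback is then stable enough to be known before it moves.

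## 1 Introduction

Coverage, welfare maximization, and many subset selection tasks take the form

$$\max_{S\in\mathcal I} f(S),\tag{1}$$

where $f:2^{[n]}\to\mathbb R_+$ is monotone and submodular and $\mathcal I$ is the family of independent sets of a matroid. Continuous greedy approximates (1) within $1-1/e$ [Calinescu et al., 2011]. No better constant is possible with polynomially many queries [Nemhauser and Wolsey, 1978].

### 1.1 Adaptive Complexity

Balkanski and Singer [2018] proposed to count *rounds*, each consisting of polynomially many simultaneous queries. For a cardinality constraint, $O(\varepsilon^{-2}\log n)$ rounds give the ratio $1-1/e-\varepsilon$ [Balkanski et al., 2019a; Ene and Nguyen, 2019]. For a matroid of rank $k$, the best bound we know of is $O(\varepsilon^{-3}\log n\log k)$ [Balkanski et al., 2019b; Chekuri and Quanrud, 2019; see also Ene et al., 2019].

Li et al. [2020] showed that a polynomial dependence on $1/\varepsilon$ is unavoidable: $r<n^{c}$ rounds lose $\Omega(\min\{1/r,\log^2n/r^3\})$ in the ratio. This leaves the exponent for matroids anywhere between $1/3$ and $3$. It also leaves open whether matroids are easier than the general polytopes to which continuous greedy applies.

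### 1.2 Look-Ahead for Acceleration

Continuous greedy adds up the decisions of a learner and takes gradients at the running sum, much like the conversion of Cutkosky [2019]. Building on Wang and Abernethy [2018], Yan et al. [2025] showed that such a conversion accelerates when the gradient is taken at a *prediction* of the next iterate. A plain learner then sees its loss before acting. They also retain the slack in the convexity inequality and use it to cancel the variation of consecutive gradients.

We use both ideas. The obstacle is that marginal values can collapse inside a single step, so a small change of decision may invalidate the prediction. A matroid also has no common threshold price at which unused budget can be spent elsewhere.

### 1.3 Our Contributions

Table 1 compares our results with earlier work.

**Table 1.** Rounds needed for the ratio $1-1/e-\varepsilon$, omitting logarithms.

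| Constraint | Earlier upper bound | Earlier lower bound | This paper |
|---|---|---|---|
| Any matroid | $\varepsilon^{-3}$ | $\varepsilon^{-1/3}$ | $\tilde\Theta(\varepsilon^{-1/2})$ |
| Any solvable polytope (fractional output) | $\varepsilon^{-2}$ for explicit packing constraints [Ene et al., 2019] | $\varepsilon^{-1/3}$ | $\tilde\Theta(\varepsilon^{-1})$ |

- We give an optimistic conversion for matroid constraints (Theorem 1). Combined with multiplicative weights, it needs $O(\varepsilon^{-1/2}\log^8(n/\varepsilon))$ rounds (Theorem 2). A modification of the construction of Li et al. [2020] confirms that the exponent is tight.
- We show that a path polytope requires $\Omega(1/\varepsilon)$ rounds, and that $O(\varepsilon^{-1}\log n)$ rounds suffice for every down-closed solvable polytope (Theorem 3).

**Organization.** Section 2 sets up the model. Section 3 develops the conversion and the algorithm. Section 4 discusses optimality, and Section 5 concludes. The proofs are in the appendices.

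## 2 Preliminary

### 2.1 Notations and Assumptions

**Notations.** Inequalities, powers, maxima, and the product $\odot$ act coordinatewise on vectors. We write $|y|$ for the coordinate sum. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. A map is *antitone* if it reverses the coordinatewise order.

**Assumption 1 (Model).** The function $f$ is monotone and submodular with $f(\emptyset)=0$. A round consists of $\mathrm{poly}(n,1/\varepsilon)$ value queries to $f$. The constraint is known, and computations on it use no rounds.

We delete loops and let $P$ be the matroid polytope. Let $u$ be the indicator of an optimal set. For the analysis we normalize $\mathrm{OPT}=1$. The algorithm only uses $f_{\max}=\max_i f(\{i\})\in[1/n,1]$.

**Fact 1** [Edmonds, 1970]. *For $y\ge0$, all maximal vectors of $P$ below $y$ have the same coordinate sum, $\mathrm{rk}(y)=\min_A\{\mathrm{rk}(A)+y([n]\setminus A)\}$. For $d\ge0$, the increment $\mathrm{rk}(y+d)-\mathrm{rk}(y)$ is antitone in $y$.*

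We say that $y$ *saturates* $i$ if raising $y_i$ does not raise $\mathrm{rk}(y)$. Every larger vector then saturates $i$ too.

**Fact 2** [Calinescu et al., 2011]. *Without querying $f$, any $y\in P$ can be rounded in polynomial time to a random independent set whose expected value is at least the multilinear extension of $f$ at $y$.*

### 2.2 Continuous Greedy as a Conversion

For $x\ge0$, let $R(x)$ contain each $i$ independently with probability $1-e^{-x_i}$. Put $\nu=\varepsilon f_{\max}/n$ and

$$F(x)=\mathbb E f(R(x))+\nu|x|.$$

Then $\partial_iF(x)=\mathbb E[f(R(x)\cup\{i\})-f(R(x))]+\nu\in[\nu,2]$. The gradient is antitone, and the second derivatives are bounded by $1$ in absolute value. By Fact 2, $0\le F\le2$ on $P$, and any $x\in P$ can be rounded to expected value at least $F(x)-\varepsilon$. Submodularity and monotonicity give

$$\langle\nabla F(x),u\rangle\ge1-F(x)\qquad\text{for all }x\ge0.\tag{2}$$

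Along a path $dx/d\tau=v(\tau)\in P$, the quantity $e^\tau(F(x)-1)$ therefore decreases by at most the weighted regret $\int e^\tau\langle\nabla F,u-v\rangle\,d\tau$. Zero regret up to time $1$ gives the ratio $1-1/e$. Our goal is a total loss of $\tilde O(T^{-2})$ in $T$ steps.

## 3 An Optimistic Conversion for Matroids

Section 3.1 smooths the potential, and Section 3.2 prepares the current solution to serve as a replacement. Section 3.3 states the conversion, and Section 3.4 supplies the learner. Throughout,

$$L=\log(n/\rho),\qquad h=\rho/100,\qquad \eta=1/(120\rho),\qquad J=\lceil\log_2(2n/\rho^2)\rceil .$$

We choose $\rho=\Theta(\sqrt\varepsilon/\log^{5/2}(n/\varepsilon))$ so that $\rho\le1/100$ and $\rho^2L^5\le c_0\varepsilon$, for a small absolute constant $c_0$.

### 3.1 Smoothing along Rays

The algorithm runs in phases. A phase starts with a committed point $o\in(1-\bar\tau)P$, where $\bar\tau$ is the remaining time. For $x\ge0$ and $0\le\tau\le\bar\tau$, define

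$$\Psi(x,\tau)=\int_0^1e^{\omega\tau}\big(F(o+\omega x)-1\big)\,d\omega,\qquad g=\nabla_x\Psi,\qquad\dot\Psi=\partial_\tau\Psi.$$

Averaging along rays is borrowed from non-oblivious local search [Filmus and Ward, 2014]. We omit $\tau$ when it is fixed.

**Lemma 1.** *The following hold.*

1. *The map $g$ is antitone in $x$, with entries in $[\nu/2,2]$. For $\tau\le\tau'$, $g(x,\tau)\le g(x,\tau')\le e^{\tau'-\tau}g(x,\tau)$.*
2. *For $\gamma\ge1$, $g(\gamma x)\ge\gamma^{-3}g(x)$.*
3. *We have $\langle g,u\rangle+\dot\Psi\ge0$, $\dot\Psi\ge-1$, and $\partial_\tau\dot\Psi\ge-1$.*
4. *For $y\le z$, $0\le\dot\Psi(z)-\dot\Psi(y)\le\Psi(z)-\Psi(y)$.*
5. *For $x\le y\le z$, $\langle g(y)-g(z),x\rangle\le3(\Psi(z)-\Psi(y))$.*
6. *For $x\in\tau P$, $\langle g(x),x\rangle\le\Psi(x)-\Psi(0)\le4$.*

### 3.2 Probing the Current Solution

Fix $x\in\tau P$ and put $b=x/\tau$ and $\alpha=h\tau$. A *lot* is a triple (element, size, bid). *Greedy* scans lots by decreasing bid and takes as much of each as $P$ allows. Below, $\hat g$ is any estimate with $(1-h)g\le\hat g\le g$.

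> **Algorithm 1: Probe$(x,\tau)$**
>
> Create the *old* lots $(i,b_i,\hat g_i(x))$. Set $I_0=[n]$ and $z_{-1}=x$. For $j=0,\dots,J$:
>
> 1. Set $z_j=z_{j-1}+\alpha2^{j+1-J}\mathbf 1_{I_j}$. Create the *new* lots $(i,2^{j+1-J},(1-\rho)\hat g_i(z_j))$ for $i\in I_j$.
> 2. Run greedy on all lots created so far. Let $a_j$ be the vector taken from new lots, $N_j$ its bid-weighted sum, and $b_j^-$ the part of $b$ not taken.
> 3. Let $I_{j+1}$ consist of those $i\in I_j$ whose latest lot was taken in full.
> 4. Set $G_j=N_j-\langle\hat g(x),b_j^-\rangle$ and $\Gamma_j=\alpha(G_j+\rho N_j/2)$.
>
> Return $z=z_J$, $\Gamma=\max_j\Gamma_j$, and $x'=x+\alpha(a_j-b_j^-)$ for a maximizing $j$.

The next lemma says that either $x'$ improves on $x$, or $x$ can stand in for any part of any decision.

**Lemma 2.** *Let $c=g(z,\tau)$ and $V=\Psi(z)-\Psi(x)$. Then $\Gamma\ge0$, and:*

*(a) $x'\in\tau P$, $x'\ge(1-h)x$, and $\Psi(x')\ge\Psi(x)+\Gamma$.*

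*(b) $V\le5J\Gamma/\rho+2\rho^2$.*

*(c) Given $v\in P$ and $0\le D\le v$, one can compute, without queries, a vector $0\le q\le b$ such that*

$$v-D+q\in P,\qquad\alpha\langle g(x),q\rangle\ge(1-2\rho)\,\alpha\langle c,D\rangle-\Gamma.$$

### 3.3 The Conversion

Keep $x,\tau,z,c,\Gamma$ as above. For an increment $y\ge0$, define the relative *fall* $\phi(y)$ and the *lead* $Q(y)$ by

$$\phi_i(y)=1-\frac{g_i(z+y,\tau)}{c_i},\qquad Q_i(y)=2hx_i\cdot\min\{1,(\phi_i(y)/\rho-1)_+\}.$$

Let the step length $\theta$ be uniform on $[1/2,1]$. For a decision $v$ and $s\in[0,\theta]$, the predicted point, the floored gradient, and the *feedback* are

$$w=z+s\alpha v+Q(\theta\alpha v),\qquad\zeta=\max\{g(w,\tau+s\alpha),(1-8\rho)c\},\qquad\xi(v)=\mathbb E_\theta\int_0^\theta\zeta\,ds.\tag{3}$$

The floor overstates the value of collapsing coordinates, so the actual move withdraws them. After drawing $\theta$, choose times $s_i\in[0,\theta]$ such that

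$$\phi_i(s\alpha v)\le7\rho\ \text{ for }s<s_i,\qquad\phi_i(s\alpha v)\ge6\rho\ \text{ for }s_i<s\le\theta.\tag{4}$$

Put $D_i=(1-s_i/\theta)v_i$, take $q$ from Lemma 2(c), and move to

$$\tau^+=\tau+\theta\alpha,\qquad x^+=x+\theta\alpha(v-D+q)\in\tau^+P.\tag{5}$$

**Theorem 1.** *For every $v\in P$,*

$$\Psi(x,\tau)-\mathbb E_\theta\Psi(x^+,\tau^+)\le\alpha\langle\xi(v),u-v\rangle-\alpha\sigma(v)+J\Gamma+\rho^3,$$

*where $\sigma(v)=\mathbb E_\theta\int_0^\theta[\langle\zeta,u\rangle+\dot\Psi(w,\tau+s\alpha)]\,ds\ge0$.*

**Comparison to Yan et al. [2025].** The first term is a regret whose gradients come from predicted points, as in their Theorem 1. The slack $\sigma$ plays the role of the Bregman term in their Theorem 4. Their prediction error is controlled by smoothness. Ours is controlled by the floor, the replacement $q$, and the lead $Q$, which accounts in advance for the harm that $q$ may do to the rest of the step.

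**Connection to other techniques.** Truncating gradients and paying for it with a separate improvement step follows Allen-Zhu and Orecchia [2015]. Random step lengths appear in the conversion of Cutkosky et al. [2023].

### 3.4 Acceleration

For $y>0$, raise the vector $ty$ from $t=0$, freezing each coordinate when it enters a tight set of $P$. Denote the result by $\Pi(y)$. This is the lexicographically optimal base of Fujishige [1980], and its freezing times correspond to the water levels of Hathcock et al. [2024].

Our learner is multiplicative weights with the normalization $\Pi$. We refine its prediction by a contraction, as in Nemirovski [2004] and Piliouras et al. [2022].

**Lemma 3.** *Given $\tilde v>0$, $O(L)$ rounds suffice to find $\hat\xi$ such that $v=\Pi(\tilde v\odot\hat\xi^{\,\eta})$ satisfies $\|\log\hat\xi-\log\xi(v)\|_\infty\le\rho^2$.*

**Lemma 4 (Look-ahead regret).** *Let $\beta_0=0$ and let $\beta_1,\dots,\beta_T$ be positive vectors. Put $\tilde v_1=\mathbf 1/n$, $v_t=\Pi(\tilde v_t\odot\beta_t^\eta)$, and $\tilde v_{t+1}=(1-\rho)v_t+\rho\mathbf 1/n$. Then*

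$$\sum_t\langle\beta_t,u-v_t\rangle\le\frac L\eta\sum_t\langle u,(\beta_t-\beta_{t-1})_+\rangle+\frac{2\rho}\eta\sum_t\langle\beta_t,u\rangle.$$

> **Algorithm 2: One phase, from $(o,\bar\tau)$ with $\bar\tau>\varepsilon$**
>
> Set $x=0$, $\tau=\rho^2/n$, and $\tilde v=\mathbf 1/n$. While $\tau<\bar\tau/2$:
>
> 1. *Polish.* Set $\Delta=\rho^3f_{\max}$ and run Probe. While $\Gamma>\Delta/(2J)$, set $x\leftarrow x'$ and $\Delta\leftarrow\Delta+\Gamma$, and run Probe again.
> 2. *Look ahead.* Using the last probe, compute $\hat\xi$ and $v$ by Lemma 3.
> 3. *Move.* Draw $\theta$, update $(x,\tau)$ by (5), and set $\tilde v\leftarrow(1-\rho)v+\rho\mathbf 1/n$.
>
> Draw $\omega$ uniformly from $[0,1]$ and return $(o+\omega x,\ \bar\tau-\omega\tau)$.

The full algorithm starts from $(0,1)$ and runs $\lceil\log_{4/3}(1/\varepsilon)\rceil$ phases, stopping early if $\bar\tau\le\varepsilon$. It then rounds $o$.

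**Theorem 2.** *Under Assumption 1, for every matroid and every $\varepsilon\in(0,1/2)$, a randomized algorithm with $O(\varepsilon^{-1/2}\log^8(n/\varepsilon))$ rounds returns an independent set $S$ with $\mathbb Ef(S)\ge(1-1/e-\varepsilon)\mathrm{OPT}$.*

**Remark 1 (Scope).** The theorem counts rounds of queries to $f$. Greedy and $\Pi$ take polynomially many arithmetic operations and matroid queries, but we do not parallelize them. Because of the logarithms, Theorem 2 improves on earlier work when $1/\varepsilon$ exceeds a polylogarithm of $n$. Theorem 3(a) covers the remaining range.

## 4 Discussions of Optimality

In the lower bounds, $C$ is an absolute constant and $n\ge(2r)^C$. The algorithm may be randomized, may use unlimited computation, and may make $e^{n^{1/4}}$ queries in its $r\ge1$ rounds.

### 4.1 Comparing Matroids with General Polytopes

A polytope $K\subseteq[0,1]^n$ is *solvable* if linear functions can be optimized over it in polynomial time. The task is now to output a point of $K$ with large multilinear value. The benchmark OPT is the best integral point of $K$.

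**Theorem 3.** *(a) For every down-closed solvable polytope, $O(\varepsilon^{-1}\log n)$ rounds suffice for the expected ratio $1-1/e-\varepsilon$.*

*(b) There is a down-closed solvable polytope, on at most $n$ elements, over which no $r$-round algorithm guarantees an expected ratio above $1-1/e-\frac1{10(r+1)}$.*

In the hard instance, avoiding the collapsing elements of one layer forces the solution onto untested elements of the next. Lemma 2(c) excludes such chains in a matroid.

### 4.2 Tightness for Matroids

The next statement shows that the exponent in Theorem 2 is the right one. It adapts the layered instance of Li et al. [2020], spreading the optimum over alternate layers.

**Proposition 1.** *On matroids with at most $n$ elements, no $r$-round algorithm guarantees an expected ratio above $1-1/e-\Omega(r^{-2})$.*

## 5 Conclusion

Up to logarithms, approaching $1-1/e$ takes $\varepsilon^{-1/2}$ rounds over matroids and $\varepsilon^{-1}$ rounds over solvable polytopes, whenever $n$ is at least a fixed power of $1/\varepsilon$. The speedup comes from look-ahead, with matroid exchange taking the place of smoothness.

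Two questions remain. One is the exponent for the intersection of two matroids, which lies between our two classes. The other is whether the accelerated bound can be attained with nearly linearly many queries.

## A Useful Properties of the Potential

### A.1 Proof of Lemma 1

We have

$$g=\int_0^1\omega e^{\omega\tau}\nabla F(o+\omega x)\,d\omega,\qquad\dot\Psi=\int_0^1\omega e^{\omega\tau}(F(o+\omega x)-1)\,d\omega.$$

Items 1, 3, and 4 follow from these formulas and Section 2.2. For item 2, substitute $s=\gamma\omega$ and discard the range $s>1$. This gives $g(\gamma x)\ge\gamma^{-2}e^{-(1-1/\gamma)}g(x)\ge\gamma^{-3}g(x)$.

Differentiating item 2 at $\gamma=1$ yields $-\nabla^2\Psi(w)w\le3g(w)$. The Hessian is symmetric with nonpositive entries, so $-\nabla^2\Psi(w)x\le3g(w)$ whenever $x\le w$. Integrating along the segment from $y$ to $z$ gives item 5. Item 6 follows because $g$ is antitone and $0\le F\le2$ on $P$. ∎

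### A.2 Estimation

Each $g_i$ is the mean of a variable in $[0,6]$ that costs two queries, and $g_i\ge\varepsilon/(2n^2)$. By Hoeffding's inequality, one round estimates $g$ at polynomially many points, with any inverse-polynomial relative error and failure probability.

The maps $g,\phi,Q,\zeta$ have polynomial Lipschitz constants. Hence, using fine grids in $s$ and $\theta$, two rounds estimate $\log\xi(v)$ within $\rho^2/10$ for $v\in P$. One round finds times satisfying (4): take the first grid point at which the estimated fall exceeds $6.5\rho$, or $\theta$ if there is none.

We analyze the process in which any inaccurate estimate is replaced by the exact value. It agrees with the real process with probability at least $1-\varepsilon$. The real process is feasible whatever its estimates are, and we stop it if it exceeds the round bound.

## B Proofs for Section 3

### B.1 Proof of Lemma 2

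Since $b\in P$ and greedy maximizes the bid-weighted sum, $G_j\ge0$.

*(a)* We have $x'=(1-h)x+\alpha(b-b_j^-+a_j)$, which gives the first two claims. By Lemma 1(2), removing $\alpha b_j^-\le hx$ costs at most

$$(1-h)^{-4}\alpha\langle\hat g(x),b_j^-\rangle\le\alpha\big(\langle\hat g(x),b_j^-\rangle+5hN_j\big).$$

Now add the chosen parts of the new lots in order of creation. Those from iteration $l$ are added at points below $z_l$, so together they gain at least $\alpha N_j/(1-\rho)$. The net gain is at least $\alpha(G_j+(\rho-5h)N_j)\ge\Gamma_j$.

*(b)* First, $\Psi(z_0)-\Psi(x)\le2\rho^2$. For $i\in I_{j+1}$, the lot from iteration $j$ was taken in full. Therefore

$$\Psi(z_{j+1})-\Psi(z_j)\le\alpha2^{j+2-J}\sum_{i\in I_{j+1}}g_i(z_j)\le\frac{2\alpha N_j}{(1-\rho)(1-h)}\le\frac{5\Gamma}\rho.$$

Summing over $j<J$ proves (b).

*(c)* For $\lambda>0$, let $y^\lambda$ be the sum of all lots with bid at least $\lambda$, and let $b^\lambda$ be the sum of the old ones among them. By Fact 1,

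$$G_J=\int_0^\infty\big(\mathrm{rk}(y^\lambda)-|b^\lambda|\big)\,d\lambda.$$

Lots from iteration $J$ have size $2$. So every $i$ has a new lot that was not taken in full in its own iteration, and its bid is at least $(1-2\rho)c_i$. The lots scanned up to and including that one saturate $i$. Hence $y^\lambda$ saturates $i$ whenever $(1-2\rho)c_i\ge\lambda$. Let $D^\lambda$ be the restriction of $D$ to such $i$. Then

$$\mathrm{rk}(b^\lambda+D^\lambda)\le\mathrm{rk}(y^\lambda+D^\lambda)=\mathrm{rk}(y^\lambda).$$

Obtain $q$ by running greedy on the old lots, starting from $v-D$. Let $q^\lambda$ be its part with bids at least $\lambda$. Using Fact 1 and then $v-D+D^\lambda\in P$,

$$\begin{aligned}|q^\lambda|&=\mathrm{rk}(v-D+b^\lambda)-|v-D|\\&\ge\mathrm{rk}(v-D+b^\lambda+D^\lambda)-|v-D|-\big(\mathrm{rk}(b^\lambda+D^\lambda)-|b^\lambda|\big)\\&\ge|D^\lambda|-\big(\mathrm{rk}(y^\lambda)-|b^\lambda|\big).\end{aligned}$$

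Integrating over $\lambda$ gives $\langle\hat g(x),q\rangle\ge(1-2\rho)\langle c,D\rangle-G_J$. The claim follows from $\hat g\le g$ and $\alpha G_J\le\Gamma$. ∎

### B.2 Proof of Theorem 1

Lemma 1(3) gives $\sigma\ge0$. Fix $\theta$ and write

$$a=\theta\alpha(v-D),\qquad d=\theta\alpha D,\qquad\bar q=\theta\alpha q\le hx,\qquad Q=Q(\theta\alpha v),\qquad\phi=\phi(\theta\alpha v).$$

Let $I=\alpha\int_0^\theta[\langle\zeta,v\rangle+\dot\Psi(w,\tau+s\alpha)]\,ds$. Since $\mathbb E_\theta I=\alpha\langle\xi(v),v-u\rangle+\alpha\sigma(v)$, it suffices to show that the potential rises by at least $I-J\Gamma-\rho^3$.

**Step 1: the retained part.** Follow the path $y_i(s)=z_i+Q_i+\alpha v_i\min\{s,s_i\}$ at time $\tau+s\alpha$. It satisfies $y\le w\le y+d$.

- If $s<s_i$, then $w\le(1+2h)(z+s\alpha v)$ gives $g_i(w,\tau+s\alpha)\ge(1-6h)(1-7\rho)c_i$. The floor is inactive, so $g_i(y,\tau+s\alpha)\ge\zeta_i$.
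- If $s>s_i$, then $\zeta_i\le e^h(1-6\rho)c_i\le(1-5\rho)c_i$.
- By Lemma 1(4), $\dot\Psi(w)-\dot\Psi(y)\le2\langle c,d\rangle$.

Integrating the derivative of $\Psi$ along the path, and using $\alpha\le h$,

$$\Psi(z+Q+a,\tau^+)-\Psi(z+Q,\tau)\ge I-(1-5\rho+2h)\langle c,d\rangle.$$

**Step 2: exchanging the lead for the replacement.** Let $c'=g(z+a,\tau)\le c$. Lemma 1(1,2) gives

$$\begin{aligned}\Psi(z+Q,\tau)-\Psi(z,\tau)&\ge(1-6h)\langle c,Q\rangle,\\\Psi(z+a,\tau^+)-\Psi(z+Q+a,\tau^+)&\ge-\langle c',Q\rangle-2h\langle c,Q\rangle,\\\Psi(z+a+\bar q,\tau^+)-\Psi(z+a,\tau^+)&\ge\langle c',\bar q\rangle-3h\langle c,\bar q\rangle.\end{aligned}$$

Adding these to Step 1, the increment $E=\Psi(z+a+\bar q,\tau^+)-\Psi(z,\tau)$ satisfies

$$E\ge I-(1-5\rho+2h)\langle c,d\rangle+(1-3h)\langle c,\bar q\rangle+\langle c-c',Q-\bar q\rangle-8h\langle c,Q\rangle.$$

Let $c''=g(z+a+d,\tau)$, so that $c-c''=\phi\odot c$. Since $Q\le2hx$, Lemma 1(5) gives

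$$\langle c'-c'',Q-\bar q\rangle\le2h\langle c'-c'',x\rangle\le6h\langle c,d\rangle.$$

Moreover, every coordinate satisfies $\phi_i(Q_i-\bar q_i)-8hQ_i\ge-2\rho\bar q_i$. If $\phi_i\ge2\rho$, this holds because $Q_i-\bar q_i\ge Q_i/2$. If $\phi_i<2\rho$, it holds because $Q_i>0$ forces $\phi_i>\rho\ge8h$. Hence

$$E\ge I-(1-5\rho+8h)\langle c,d\rangle+(1-2\rho-3h)\langle c,\bar q\rangle.$$

**Step 3: the replacement pays for the withdrawn part.** By Lemma 2(c) and Lemma 1(5),

$$\langle c,\bar q\rangle\ge\langle g(x),\bar q\rangle-h\langle g(x)-c,x\rangle\ge(1-2\rho)\langle c,d\rangle-\Gamma-3hV.$$

Since $(1-2\rho-3h)(1-2\rho)\ge1-5\rho+8h$, we obtain $E\ge I-\Gamma-3hV$.

**Step 4: removing the probe.** Removing $z-x$ costs exactly $V$ at the initial point. By Lemma 1(1), it costs at most $e^hV$ at the final point. Thus

$$\Psi(x^+,\tau^+)-\Psi(x,\tau)\ge I-\Gamma-5hV\ge I-J\Gamma-\rho^3,$$

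where the last step uses Lemma 2(b). ∎

### B.3 Proof of Lemma 3

At time $t$ of the process defining $\Pi(y)$, the current vector is maximal in $P$ below $ty$. So $i$ freezes at

$$t_i(y)=\min\{t:ty\text{ saturates }i\},\qquad\Pi(y)_i=t_i(y)\,y_i.$$

The function $t_i$ is antitone and homogeneous of degree $-1$. Hence $\Pi$ is invariant under scaling, and it is $2$-Lipschitz in the metric $\|\log y-\log y'\|_\infty$.

We claim that $\xi$ is $30\rho$-Lipschitz in this metric. Since $\xi$ is antitone, it is enough to compare $\xi(v)$ with $\xi(\gamma v)$ for $\gamma=e^\delta\in[1,2]$.

Write $\zeta=H(sv,\theta v,s)$, where the last argument enters only through time. Each $H_i$ lies in $[(1-8\rho)c_i,e^hc_i]$. Let $\mathbb E_\Omega$ denote the uniform average over $\Omega=\{(s,\theta):1/2\le\theta\le1,\ 0\le s\le\theta\}$. Then

$$\xi(v)=\tfrac34\mathbb E_\Omega H(sv,\theta v,s),\qquad\xi(\gamma v)=\tfrac34\mathbb E_{\gamma\Omega}H(sv,\theta v,s/\gamma).$$

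The two uniform distributions have total variation distance $\frac43(1-\gamma^{-2})\le3\delta$. Replacing the last argument $s$ by $s/\gamma$ multiplies $H$ by at least $e^{-h\delta}$. Thus

$$\xi(\gamma v)\ge e^{-h\delta}\xi(v)-\tfrac34\cdot27\rho\delta\,c\ge(1-30\rho\delta)\,\xi(v).$$

Subdividing and letting $\delta\to0$ proves the claim.

The map $\hat\xi\mapsto\xi(\Pi(\tilde v\odot\hat\xi^{\,\eta}))$ is therefore a $\frac12$-contraction. Its values are within distance $O(\rho)$ of $\frac34c$. Start from an estimate of $\frac34c$ and iterate $O(L)$ times, with evaluation error $\rho^2/10$. The result is within $\rho^2/2$ of the fixed point, so its residual is at most $\rho^2$. ∎

### B.4 Proof of Lemma 4

Fix one update and drop its index. Let $t_i$ be the freezing times and put $\pi_i=t_i^{-1/\eta}$. Every superlevel set of $\pi$ is a union of tight sets, and so is tight for $v$. Hence $v$ maximizes $\langle\pi,\cdot\rangle$ over $P$.

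Put $m=\log(v/\tilde v)=\eta\log(\beta/\pi)$. Then

$$\pi\odot m/\eta\le\beta-\pi\le\beta\odot m/\eta.$$

Since $v\odot m\ge v-\tilde v$ and $\tilde v\in P$, we get $\langle\beta,v\rangle\ge\langle\pi,v\rangle\ge\langle\pi,u\rangle$. Consequently $\langle\beta,u-v\rangle\le\langle u,\beta\odot m\rangle/\eta$.

The entries of $\ell_t=-\log\tilde v_t$ lie in $[0,L]$, and $m_t\le\ell_t-\ell_{t+1}+2\rho\mathbf 1$. Summation by parts finishes the proof. ∎

### B.5 Proof of Theorem 2

**Rounds.** Each polishing move multiplies $\Delta$ by at least $1+1/(2J)$. By Lemma 2(a) and Lemma 1(6), $\rho^3/n\le\Delta\le5$. So polishing makes $O(L^2)$ probes, each of $O(L)$ rounds.

Each step multiplies $\tau$ by at least $1+h/2$, so a phase has $T=O(L/\rho)$ steps. There are $O(L)$ phases. The total is $O(L^5/\rho)$ rounds, within the stated bound.

**Setup for one phase.** Index the steps by $t$. Let $x_t$ be the polished point, and let $z_t,c_t,\Gamma_t,V_t$ come from the last probe. Put $\beta_t=\alpha_t\hat\xi_t$ and $\sigma_t=\sigma(v_t)$.

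Polishing raises $\Psi$ by at least $2J\Gamma_t-\rho^3$. By Lemma 2(a), it also ensures $x_{t-1}\le(1+O(hL^2))x_t$. Lemma 2(c) with $D=v$, together with Lemma 1(6), gives

$$\alpha_t\langle c_t,v\rangle\lesssim h+\Gamma_t\qquad\text{for all }v\in P.\tag{6}$$

**Variation of the feedback.** Let $t\ge2$. Since $\beta_t=(1\pm O(\rho))\frac34\alpha_tc_t$ and $\alpha_{t-1}\ge(1-h)\alpha_t$,

$$\langle u,(\beta_t-\beta_{t-1})_+\rangle\lesssim\rho\alpha_t\langle c_t,u\rangle+\alpha_t\langle u,(c_t-c_{t-1})_+\rangle.$$

Let $\bar z=\max\{z_t,z_{t-1}\}$. Then $g(\bar z,\tau_t)\le\min\{c_t,c_{t-1}\}+2hc_t$. Applying Lemma 1(3,4) at time $\tau_t$,

$$\langle u,(c_t-c_{t-1})_+\rangle\le2h\langle c_t,u\rangle+\underbrace{\langle c_t,u\rangle+\dot\Psi(z_t)}_{\text{term (A)}}+\underbrace{\Psi(\bar z)-\Psi(z_t)}_{\text{term (B)}}.$$

For term (A), the floor in (3) and Lemma 1(3,4) give $\sigma_t\ge\frac34[(1-8\rho)\langle c_t,u\rangle+\dot\Psi(z_t)-h]$. Hence

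$$\text{term (A)}\le\tfrac43\sigma_t+8\rho\langle c_t,u\rangle+h.$$

For term (B), note that

$$\bar z\le z_t+(x_{t-1}-x_t)_++(z_{t-1}-x_{t-1}).$$

By Lemma 1(6), the first increment adds $O(hL^2)$. The second is added at a point above $x_{t-1}$, so it adds at most $2V_{t-1}$.

Combining these bounds with (6) and Lemma 2(b),

$$\langle u,(\beta_t-\beta_{t-1})_+\rangle\lesssim\alpha_t\sigma_t+\Gamma_t+J\Gamma_{t-1}+\rho^2L^2.$$

For $t=1$, the left side is $O(n\alpha_1)=O(\rho^3)$.

**Cancellation.** Apply Lemma 4 and replace $\hat\xi_t$ by $\xi_t(v_t)$. By (6), the replacement costs $O(\rho^2(h+\Gamma_t))$ per step. On every sample path,

$$\sum_t\alpha_t\langle\xi_t(v_t),u-v_t\rangle\le O(\rho L)\sum_t\big(\alpha_t\sigma_t+J\Gamma_t+\rho^2L^2\big)\le\sum_t(\alpha_t\sigma_t+J\Gamma_t)+O(\rho^2L^4),$$

because $c_0$ is small.

Now sum Theorem 1 over the steps. This is valid in expectation, since $T$ is bounded and $\theta_t$ is drawn after $v_t$ is fixed. The terms $\alpha_t\sigma_t$ cancel, and polishing pays for $2J\Gamma_t$. The initial time $\rho^2/n$ costs at most $\rho^2$. So the phase ends with

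$$\mathbb E\Psi(x,\tau)\ge\Psi(0,0)-O(\rho^2L^4).\tag{7}$$

**Combining phases.** Let $Y=e^{1-\bar\tau}(1-F(o))$, which starts at $1$. By the definition of $\Psi$ and the uniform choice of $\omega$, (7) says that a phase raises $\mathbb EY$ by $O(\rho^2L^4)$. Thus $\mathbb EY\le1+O(\varepsilon)$ at the end.

A phase multiplies the expected remaining time by at most $3/4$, so finally $\mathbb E\bar\tau\le2\varepsilon$. Since $|1-F(o)|\le1$, we have $1-F(o)\le Y/e+\bar\tau$. Hence $\mathbb EF(o)\ge1-1/e-O(\varepsilon)$. Rounding and estimation failures cost another $O(\varepsilon)$. Rescaling $\varepsilon$ completes the proof. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 3(a)

Discard elements whose singletons are infeasible, and take $\nu=0$. Running $O(\log n)$ guesses in parallel and keeping the best output, we may assume $1\le\mathrm{OPT}\le2$.

Let $\lambda$ range over $2,1,\frac12,\dots$, down to the first value below $1/n$. Define

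$$v(q)_i=\sum_\lambda q_{i\lambda}/\lambda,\qquad\mathcal Q=\{q\ge0:|q|\le5,\ v(q)\in K\}.$$

Order the optimal set, and let $p_i$ be the marginal of $i$ given its predecessors. Let $\lambda_i$ be the smallest level that is at least $p_i$. Put $q^*_{i\lambda_i}=\lambda_i$, with zeros elsewhere. Then $q^*\in\mathcal Q$.

The expected marginal of $i$, given both $R(x)$ and its predecessors, is at most $\min\{p_i,\partial_iF(x)\}$. So the vector $\bar\gamma_{i\lambda}(x)=\min\{1,\partial_iF(x)/\lambda\}$ satisfies $\langle\bar\gamma(x),q^*\rangle\ge\mathrm{OPT}-F(x)$.

Let $x_0=0$, $x_t=x_{t-1}+v(q_t)/T$, $A_t=(1+1/T)^t$, $\gamma_0=0$, and $\gamma_t=A_{t-1}\bar\gamma(x_t)/e$. Since $F(x_t)-F(x_{t-1})\ge\langle\bar\gamma(x_t),q_t\rangle/T$, telescoping gives

$$A_T(\mathrm{OPT}-F(x_T))\le\mathrm{OPT}+\frac eT\sum_t\langle\gamma_t,q^*-q_t\rangle.$$

Each coordinate of $\gamma_t$ lies in $[0,1]$ and has total variation $O(1)$, because $\bar\gamma(x_t)$ is nonincreasing.

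We use a correction in the style of Steinhardt and Liang [2014]. Let $d_t$ be the coordinatewise absolute value of $\gamma_t-\gamma_{t-1}$, and let KL be the unnormalized relative entropy. Starting from a constant vector $\hat q_1\in\mathcal Q$ with entries $1/\mathrm{poly}(n)$, set

$$q_t=\arg\max_{q\in\mathcal Q}\ \tfrac12\langle\gamma_{t-1},q\rangle-\mathrm{KL}(q,\hat q_t),\qquad\hat q_{t+1}=\arg\max_{q\in\mathcal Q}\ \tfrac12\langle\gamma_t-d_t,q\rangle-\mathrm{KL}(q,\hat q_t).$$

Put $y=\frac12(\gamma_{t-1}-\gamma_t+d_t)\in[0,d_t]$. The two optimality conditions give

$$\tfrac12\langle\gamma_t-d_t,q^*-q_t\rangle\le\mathrm{KL}(q^*,\hat q_t)-\mathrm{KL}(q^*,\hat q_{t+1})+\langle y,q_t-\hat q_{t+1}\rangle-\mathrm{KL}(\hat q_{t+1},q_t).$$

The last two terms total at most $\langle q_t,e^{-y}-\mathbf 1+y\rangle\le\frac12\langle q_t,d_t\rangle$. So the regret is at most

$$2\,\mathrm{KL}(q^*,\hat q_1)+\sum_t\langle d_t,q^*\rangle=O(\log n).$$

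Estimating each $\gamma_t$ within $1/T$ takes one round and adds $O(1)$ to the regret. Take $T=O(\varepsilon^{-1}\log n)$ and output $x_T$. ∎

### C.2 Common Tools for the Lower Bounds

Both proofs use the standard round-by-round argument [Balkanski and Singer, 2018; Li et al., 2020]. We give functions $f_t$ that depend only on the first $t$ pieces of hidden data. We show that $\Pr[f(S)\ne f_t(S)]\le e^{-\sqrt n}$ for any $S$ determined by the first $t-1$ pieces.

Fix the algorithm's coins and answer round $t$ with $f_t$. By a union bound, this *reference run* agrees with the true run except with probability $e^{-\sqrt n/2}$. It therefore suffices to bound the output of the reference run.

To hide the optimum we use a symmetry-gap gadget in the manner of Mirrokni et al. [2008]. For a small scalar $\beta>0$, let

$$\psi(b)=e^{-b}\ \ (b\le\beta),\qquad\psi(b)=e^{-\beta}(1+\beta-b)_+\ \ (b\ge\beta).$$

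This function is convex and nonincreasing, with $\psi(b)\ge1-b$ and $\psi(1)\le\beta$. Thus $1-e^{-a}\psi(b)$ is nondecreasing with diminishing returns in $(a,b)$.

### C.3 Proof of Theorem 3(b)

Let $m=r+1$, $\beta=1/(100m^2)$, $D=4/\beta^2$, and $k=\lfloor n/(mD^3)\rfloor$.

**The polytope.** Take $k$ copies of a layered graph. Layer $0$ is a single source, and layers $1,\dots,m$ have $D$ vertices each. Any two vertices in consecutive layers are joined by $D$ parallel arcs. The elements are the arcs. A set is feasible if, in each copy, it lies on one path from the source to layer $m$. The convex hull $K$ is down-closed, and it is solvable by dynamic programming.

**The function.** Choose a uniformly random path in each copy, and let $O$ be their union. The $t$-th piece of hidden data is the list of their layer-$t$ vertices. Let $X_t$ be the set of arcs that leave a hidden vertex in layer $t-1$ and miss the hidden vertex in layer $t$. Write $X=\bigcup_tX_t$ and $\|A\|=|A|/(km)$. Define

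$$a=\|S\setminus(O\cup X)\|+\sum_t\min\{\|S\cap X_t\|,\beta\},\qquad b=\|S\cap O\|,$$

$$f(S)=\min\{1-\beta,\ 1-e^{-a}\psi(b)\}.$$

This function is monotone and submodular, and $f(O)=1-\beta$.

**Hiding.** Let $S'=S\setminus X_{\le t}$ and

$$f_t(S)=\min\Big\{1-\beta,\ 1-\exp\Big(-\|S'\|-\sum_{s\le t}\min\{\|S\cap X_s\|,\beta\}\Big)\Big\}.$$

Given the first $t-1$ pieces, an arc entering a layer $s>t$ lies in $X_s$ with probability at most $1/D$. Given all hidden vertices, any arc lies in $O$ with probability at most $1/D$. The copies are independent. By Hoeffding's inequality, both $\|S\cap X_{>t}\|$ and $b$ are at most $\|S'\|/D+\beta/2$, except with probability $2\exp(-\Omega(\beta^2k/D^6))\le e^{-\sqrt n}$.

If $\|S'\|\le2/\beta$, both quantities are at most $\beta$, and $f(S)=f_t(S)$. Otherwise $a\ge(1-2/D)\|S'\|-\beta\ge\log(1/\beta)$, and both functions equal $1-\beta$.

**The output.** The reference output is independent of the last hidden vertices and of the choice among parallel arcs. A fixed path thus visits all hidden vertices with probability at most $1/D$. If it does not, its first deviation is an arc of $X$.

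Write the output as a convex combination of feasible sets, and round its coordinates independently. By linearity,

$$\mathbb Ea\le1-\frac{1-1/D}m+m\beta\le1-\frac1{2m},\qquad\mathbb Eb\le\frac1D.$$

Since $f\le1-e^{-a}+b$, Jensen's inequality gives $\mathbb Ef\le1-\frac1e-\frac1{2em}+\frac1D$. Adding the failure probability and dividing by $1-\beta$ proves the claim. ∎

### C.4 Proof of Proposition 1

Let $m=2r+4$, $\beta=10^{-4}m^{-3}$, and $M=32/\beta^2$. Round $n$ down to $(2m+1)M\kappa$ for an integer $\kappa$. Use the uniform matroid of rank $m\kappa/2$.

**The function.** Put each element independently in a block $B_t$, with probability $2/(2m+1)$ for $t\le m$ and $1/(2m+1)$ for $t=m+1$. Independently, *mark* it with probability $1/M$. The $t$-th piece of hidden data is $B_t$. Let

$$x_t=|S\cap B_t|/\kappa\ \ (t\le m),\qquad x_{m+1}=2|S\cap B_{m+1}|/\kappa,\qquad c_t=x_t+x_{t+1}\ \ (t\le m).$$

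Then $|c|=2|S|/\kappa-x_1\le U:=2n/\kappa$. Write $c=a+b$ for the unmarked and marked contributions, and let $z_s$ be the mean of $c_{s+1},\dots,c_m$.

Let $\ell$ be a random linear form. It equals $z_0$ with probability $1/m$, and each of $c_s$ and $z_s$ with probability $(m-s)/m^2$, for $1\le s<m$. Comparing coefficients gives $\mathbb E\ell=z_0$. Put

$$F_0(a,b)=1-\mathbb E\big[e^{-\ell(a)}\psi(\ell(b))\big],\qquad G(c)=F_0(c,0).$$

Let $d_q(y)=e^{-y}+q-(q+1)e^{-y/(q+1)}$ on $[-\delta,\delta]$, extended by its tangent lines. The small number $\delta$ is fixed below. Let $\chi\in[0,1]$ be a smooth cutoff, equal to $1$ below $\beta/2$ and to $0$ above $3\beta/4$, whose first two derivatives are $O(\beta^{-2})$. Define

$$W(c)=\sum_{s=1}^{m-1}\frac{m-s}{m^2}e^{-z_s}d_{m-s}(c_s-z_s),$$

$$f(S)=\min\Big\{1,\ F_0(a,b)+\chi(|b|)W(c)+\beta\Big(|c|-\frac{|c|^2}{4U}\Big)\Big\}.$$

**Submodularity.** On $[-U,U]$ we have $|d_q|\le2\delta U$ and $|d_q'|\le2\delta$. Also $0\le d_q''(y)\le\min\{e^{-y},e^\delta\}$ almost everywhere. So every second derivative of $-e^{-y}-e^{-z}+e^{-z}d_q(y-z)$ is at most $O(\delta U)$. The same then holds for $G+W$, because the forms have nonnegative coefficients.

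Where $|b|\le\beta$, we have $F_0+\chi W=(1-\chi)G+\chi(G+W)$. Its second derivatives are at most $O(\delta U/\beta^2)$, and its first derivatives are at least $-O(\delta U/\beta)$. Where $|b|\ge3\beta/4$, it equals $F_0$, which is nondecreasing with diminishing returns.

The last term of $f$ has first derivatives at least $\beta/2$ and second derivatives $-\beta/(2U)$. Taking $\delta$ to be a small constant times $\beta^3/U^2$ therefore makes $f$ monotone and submodular, with $|W|\le\beta$.

With overwhelming probability, each even block has $\kappa$ marked elements. Choosing them gives $b=\mathbf 1$, so $\mathrm{OPT}\ge1-\beta$.

**Hiding.** Let $S$ be determined by $B_1,\dots,B_{p-1}$. Then $x_p,\dots,x_{m+1}$ have equal conditional means. By Hoeffding's inequality, except with probability $e^{-\sqrt n}$, they differ pairwise by at most $\delta/2$, and $|b|\le2|S|/(\kappa M)+\beta/4$.

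On this event $|c_s-z_s|\le\delta$ for $s\ge p$. With $q=m-s$, the $s$-th summands of $G$ and $W$ combine to

$$-m^{-2}\big[q(q+1)e^{-z_{s-1}}-(q-1)q\,e^{-z_s}\big].$$

These telescope. So $G+W$ equals an expression in $c_1,\dots,c_{p-1}$ and $|c|$ alone, which is determined by $S$ and $B_1,\dots,B_p$. Define $f_p$ by substituting that expression for $F_0+\chi W$.

If $|S|\le4\kappa/\beta$, then $|b|\le\beta/2$ and $f(S)=f_p(S)$. Otherwise the last term of $f$ is at least $3$, and both values are $1$.

**The output.** Treat the output as a query in round $p=r+1$. Put $y_t=x_t-\mathbf 1[t\text{ even}]$. Then $y_1=x_1$, $y_t+y_{t+1}=c_t-1$, and $|y_p-y_{p+1}|\ge1-\delta$. Hence the $m/2$ numbers $x_1,|c_1-1|,\dots,|c_p-1|$ sum to at least $0.4$.

Feasibility gives $\mathbb E\ell(c)\le1-x_1/m$. Use $e^{-y}-1+y\ge\min\{y^2,1\}/3$, and then the Cauchy–Schwarz inequality:

$$G(c)\le1-\frac1e-\frac1{6em}\Big(\min\{x_1^2,1\}+\sum_{s\le p}\min\{(c_s-1)^2,1\}\Big)\le1-\frac1e-\frac{0.019}{m^2}.$$

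The other terms of $f$ add at most $\beta(m+1)$. Since $\mathrm{OPT}\ge1-\beta$, the ratio is at most $1-1/e-\Omega(m^{-2})$. ∎
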